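# Variance-Dependent Minimax Regret for Non-stationary Reinforcement Learning with Linear Advantages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) in which the rewards and transitions may be replaced before every episode. We assume that the optimal action values at the first step, and the optimal advantages at later steps, are linear in $d$ known features. Over $K$ episodes their parameter has total variation $B_K\ge1$, and the optimal Bellman targets have total variance $V_K\le K$. No budget is placed on the transitions. We determine the minimax dynamic regret up to logarithmic factors and the trivial cap $K$. If each episode's variance is revealed, it is
$$d^{2/3}(B_KV_KK)^{1/3}+\sqrt{dB_KK}$$
for every horizon. If the variances are hidden and the horizon is at least of order $\log d$, it contains the additional term
$$\min\{\sqrt{dK}\,(B_KV_K)^{1/4},\ d\sqrt{B_KK}\}.$$
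Observing the variance can therefore be worth a factor $\sqrt d$. One deterministic algorithm, Restarted-Dilation, attains both rates. It replaces ridge regression by a multiplicative rank-one update in which the learner's own hypothesis serves as an instrumental variable.

## 1 Introduction

A learner in a changing environment must both estimate the current rewards and notice when they have moved. Wang et al. (2024) proposed to describe a drifting linear bandit by two numbers: the *total variation budget* $B_K$ of its parameter, and the *total variance* $V_K$ of its noise. They proved one dynamic regret bound for observed variances and another for hidden variances. Neither matches the available lower bounds, so their work leaves open both the correct rate and whether the two settings really differ.

These questions are sharper in RL. Existing dynamic regret bounds charge for changes of the transition kernel (Touati and Vincent, 2020; Mao et al., 2021; Wei and Luo, 2021), even when a change affects no comparison between actions. Some restriction is needed, since arbitrary transitions make the regret exponential in the horizon (Tian et al., 2021). In a bandit, however, one restricts only the drift of a mean and the size of a variance. This leads us to ask:

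> *Do a drift budget on optimal advantages and a total variance determine the dynamic regret of RL, and does it matter whether the variance is observed?*

The answer to both parts is yes. Write
$$\mathsf R=d^{2/3}(B_KV_KK)^{1/3}+\sqrt{dB_KK},\qquad \mathsf P=\min\{\sqrt{dK}\,(B_KV_K)^{1/4},\ d\sqrt{B_KK}\}.$$
We prove the following.

- **Known variance.** The minimax regret is $\tilde\Theta(K\wedge\mathsf R)$, even when an adaptive adversary chooses the transitions and initial states. The model contains every finite MDP with bounded returns and the linear $Q^*/V^*$ model of Du et al. (2021). It needs no Bellman completeness. With one step per episode it is the model of Wang et al. (2024), whose known-variance gap we close in all four parameters.
- **Unknown variance.** Changing only the restart rule gives regret $\tilde O(K\wedge(\mathsf R+\mathsf P))$.
- **A separation.** The term $\mathsf P$ is necessary once the horizon is of order $\log d$. In stationary linear bandits and drifting multi-armed bandits, by contrast, the optimal rates are attained without observing variances (Zhao et al., 2023; Zhang, 2026).

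**Notation.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides polylogarithmic factors in $d$, $K$ and the norm bound $D$ below.

| Model | Work | Dynamic regret, up to logarithms | Variance observed | Matching lower bound |
|---|---|---|---|---|
| Linear bandit | Wang et al. (2024) | $d^{7/8}(B_KV_K)^{1/4}K^{1/2}+d^{5/6}B_K^{1/3}K^{2/3}$ | Yes | No |
| Linear bandit | Wang et al. (2024) | $d^{4/5}V_K^{2/5}B_K^{1/5}K^{2/5}+d^{2/3}B_K^{1/3}K^{2/3}$ | No | No |
| Linear bandit | Hu et al. (2026) | $d^{5/6}B_K^{1/3}K^{2/3}$ | No | In $B_K,K$ |
| $d$-armed bandit | Zhang (2026) | $(dB_KV_KK)^{1/3}+\sqrt{dB_KK}$ | No | Yes |
| RL, linear advantage | **This work** | $\mathsf R$ | Yes | Yes |
| RL, linear advantage | **This work** | $\mathsf R+\mathsf P$ | No | Yes |

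*Table 1: Rates for known budgets and $B_K\ge1$, omitting the cap $K$. Zhang (2026) uses sup-norm variation and the largest variance in each round.*

## 2 Related Work

### 2.1 Non-stationary Bandits and RL

Cheung et al. (2019) proved the lower bound $\Omega(d^{2/3}B_K^{1/3}K^{2/3})$ for linear bandits. Its exponents in $B_K$ and $K$ were attained by Wei and Luo (2021) for a fixed arm set, and by Hu et al. (2026) for changing arm sets. Wei et al. (2016) introduced variance-dependent rates for multi-armed bandits, and Zhang (2026) made them tight for all budgets. A variance-dependent lower bound for linear bandits appears in Wang (2025). Our Theorem 4.6 uses the block constructions of this literature and is included for completeness.

Besides the RL papers cited above, Jin et al. (2023) allow adversarial transitions and pay for their total deviation from a fixed kernel. Closer in spirit is Dong et al. (2019), who show that Q-learning with aggregated states needs only $Q^*$ to be nearly constant on each aggregate.

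### 2.2 Variance-Aware Learning and Advantage Models

For stationary linear bandits, regret $\tilde O(d\sqrt{V_K}+d)$ is attainable with observed variances (Zhou and Gu, 2022) and without them (Zhao et al., 2023). Jia et al. (2024) study revealed variances for general contextual bandits.

Modelling only the optimal advantage goes back to Murphy (2003) and Robins (2004). Identity (3) below is theirs, and is also a form of the performance difference lemma. Du et al. (2021) proved polynomial sample complexity for the stationary linear $Q^*/V^*$ model. Della Vecchia and Basu (2023) treat endogenous linear bandits when instruments are supplied.

Our algorithm borrows optimism over whole hypotheses from Jiang et al. (2017), and multiple accuracy levels from Chu et al. (2011). Its update resembles the space dilation of Shor (1970). Our second lower bound uses geometrically shrinking values, an idea of Weisz et al. (2021).

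## 3 Problem Setting

There are $K$ episodes of $H$ steps. The state spaces, action sets and features $\phi_h(s,a)\in\mathbb R^d$ are known. Each state has a compact set of features, and ties are broken measurably. Episode $k$ proceeds as follows.

1. The environment, knowing the entire past, chooses an MDP $M_k$ and an initial state $s_{k,1}$.
2. The learner sees $s_{k,1}$ and chooses, possibly at random, a deterministic policy $\pi_k$, which may be history-dependent.
3. The learner observes the trajectory $(s_{k,h},a_{k,h},r_{k,h})_{h\le H}$ of $\pi_k$ in $M_k$.

We write $\mathbb E_k$ and $\mathrm{Var}_k$ for expectation and variance given everything before step 3. Let $Q^*_{k,h}$ and $V^*_{k,h}$ be the optimal value functions of $M_k$, with $V^*_{k,H+1}=0$. Put
$$r_k=\sum_hr_{k,h},\qquad z_k=\sum_h\phi_h(s_{k,h},a_{k,h}),\qquad v_k^*=V^*_{k,1}(s_{k,1}).$$

**Assumption 3.1.** From every state and step, under every policy, the sum of the remaining rewards lies in $[-1,1]$. Also $\|z_k\|\le1$ always. For a known $D\ge1$ and each $k$, there is $\theta_k$ with $\|\theta_k\|\le D$ such that, for all $s,a$,
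$$Q^*_{k,1}(s,a)=\langle\phi_1(s,a),\theta_k\rangle,\qquad Q^*_{k,h}(s,a)-V^*_{k,h}(s)=\langle\phi_h(s,a),\theta_k\rangle\quad(h\ge2).\tag{1}$$

If only $\|z_k\|\le A$ holds, rescaling replaces $B_K$ by $AB_K$ and $D$ by $AD$. The horizon can enter our bounds through $A$ or $d$, but never explicitly.

For $H=1$, this is a linear bandit whose arm set is determined by $s_{k,1}$. One-hot features cover finite MDPs. If both $Q^*$ and $V^*$ are linear, concatenating their parameters gives (1). In general, (1) does not tie the kernels, or the values $V^*_{k,h}$ for $h\ge2$, to those of other episodes. They may change completely while $\theta_k$ stays fixed.

The noise of an episode and its variance are
$$\epsilon_k=\sum_h\big(r_{k,h}+V^*_{k,h+1}(s_{k,h+1})-Q^*_{k,h}(s_{k,h},a_{k,h})\big),\qquad\sigma_k^2=\mathbb E_k\epsilon_k^2.$$
The learner knows budgets $B_K,V_K$ such that, almost surely,
$$\sum_{k<K}\|\theta_{k+1}-\theta_k\|\le B_K,\qquad\sum_{k\le K}\sigma_k^2\le V_K.\tag{2}$$
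With *known variance*, $\sigma_k$ is revealed after episode $k$. With *unknown variance*, it is never revealed. The dynamic regret is
$$\mathrm{Regret}(K)=\mathbb E\sum_k\mathrm{reg}_k,\qquad \mathrm{reg}_k=v_k^*-\mathbb E_kr_k\in[0,2].$$

## 4 Non-stationary RL with Known Variance

Regrouping the sum that defines $\epsilon_k$, and using the Bellman equation, gives
$$r_k=\langle z_k,\theta_k\rangle+\epsilon_k,\qquad\mathbb E_k\epsilon_k=0.\tag{3}$$
An episode is thus one linear measurement of $\theta_k$. But $z_k$ and $\epsilon_k$ depend on the same random transitions, so regressing $r_k$ on $z_k$ is biased. We instead multiply the residual by a vector fixed before the episode.

Define the hypothesis set and the value that a hypothesis promises:
$$\Theta=\{x:\|x\|\le D,\ \max_a\langle\phi_h(s,a),x\rangle=0\text{ for all }s\text{ and }h\ge2\},\qquad v_k(x)=\max_a\langle\phi_1(s_{k,1},a),x\rangle.$$
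Then $\theta_k\in\Theta$ and $v_k(\theta_k)=v_k^*$. Let $\pi^x$ maximize $\langle\phi_h(s,a),x\rangle$ at every step. Lift vectors to $\mathbb R^{d+1}$ by $\tilde x=(x,1)$ and $\tilde z_k=(z_k,-r_k)$. If the learner plays $\pi^{x_k}$ with $x_k\in\Theta$, then on every trajectory
$$\langle\tilde z_k,\tilde x_k\rangle=v_k(x_k)-r_k=:e_k,\qquad\langle\tilde z_k,\tilde\theta_k\rangle=-\epsilon_k.\tag{4}$$

Let $\mathrm{clip}_c(U)$ replace each singular value of $U$ by its minimum with $c$. With $C_0$ the absolute constant of Lemma E.1, set
$$\iota=\log(32DK),\quad L=\lceil\log_2(2K)\rceil,\quad\lambda=\max\{24,4C_0\}\,\iota,\quad\kappa=\lambda(d+1)L\iota=\tilde O(d).$$

**Algorithm 1: Restarted-Dilation**

*Input:* window $w\in[K]$, threshold $\tau\ge1$, and a rule for the *clock increments* $q_k\ge0$. Set $\beta=1/(8\lambda\sqrt\tau)$.

For $k=1,\dots,K$:

1. Start a new *run* if $k=1$, if the current run has $w$ episodes, or if its clock increments sum to at least $\tau$. A new run sets $U_0=0$ and $U_\ell=I_{d+1}/(8D)$ for $\ell\in[L]$.
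2. Choose $(\ell_k,x_k)$ to maximize $v_k(x)-2^{2-\ell}$ over $\ell\in\{0,\dots,L\}$ and $x\in\Theta$ with $|v_k(x)|\le1$ and $\|U_\ell\tilde x\|\le1$. Put $\rho_k=2^{1-\ell_k}$.
3. Play $\pi^{x_k}$ and obtain $z_k$, $r_k$ and $q_k$.
4. Update only the chosen level: $U_{\ell_k}\leftarrow\mathrm{clip}_{2^{\ell_k}}\big(U_{\ell_k}(I+\beta\,\tilde x_k\tilde z_k^\top)\big)$.

By (4), the update before clipping multiplies the determinant by $1+\beta e_k$, while it moves $U_{\ell_k}\tilde\theta_k$ by a mean-zero vector. Unkept promises therefore shrink the confidence ellipsoid, but do not systematically push out the true parameter. Clipping limits how strongly each level reacts to drift.

Let $U_{k,\ell}$ be the matrix used in line 2 of episode $k$, and let $t(k)$ be the first episode of the run containing $k$. Define
$$b_k=\sum_{j=t(k)}^{k-1}\|\theta_{j+1}-\theta_j\|,\qquad\Sigma_{k,\ell}=\sum_{j=t(k)}^{k-1}\mathbf 1\{\ell_j=\ell\}\,\sigma_j^2.$$
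The next two lemmas hold for every clock.

**Lemma 4.1.** With probability at least $1-1/K$, for all $k\in[K]$ and $\ell\in[L]$,
$$\|U_{k,\ell}\tilde\theta_k\|\le\underbrace{2^\ell b_k}_{\text{drift}}+\underbrace{\frac38+\frac{\Sigma_{k,\ell}}{256\tau}}_{\text{initialization and noise}}.$$

**Lemma 4.2.** Let $I$ be the set of episodes with $\ell_k=\ell$ in an initial segment of a run. Then
$$\sum_{k\in I}(e_k-\rho_k-\beta e_k^2)\le\mathbf 1\{\ell\ge1\}\,(d+1)\iota/\beta.$$

*Proof.* See Appendix A.

The drift term in the corresponding lemma of Wang et al. (2024) carries a factor $\sqrt{dw}$. Lemma 4.1 has no such factor: every level with $2^{-\ell}\ge2b_k$ tolerates the drift.

**Theorem 4.3.** With $q_k=\sigma_k^2$ and $\tau=1+V_Kw/K$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)=O\big(wB_K+\kappa\sqrt{V_KK/w}+\kappa K/w\big).$$

*Proof.* See Appendix B.

**Remark 4.4.** The proof uses only $q_k\ge\sigma_k^2$ and $\sum_kq_k\le V_K$, so upper bounds on the variances suffice. For $B_K=0$, the choice $w=K$ gives $\tilde O(d\sqrt{V_K}+d)$. This is the stationary bandit rate, now under changing transitions.

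**Corollary 4.5.** For $B_K\ge1$, the choice $w=K\wedge\lceil\mathsf R/B_K\rceil$ gives $\mathrm{Regret}(K)=\tilde O(K\wedge\mathsf R)$.

**Theorem 4.6.** Let $d\ge5$, $K\ge4$, $B_K\ge1$, $0\le V_K\le K$, $H\ge1$ and $D=1$. There are features for which every learner, even with known variance, has regret $\Omega(K\wedge\mathsf R)$ in some environment satisfying Assumption 3.1 and (2).

*Proof.* See Appendix B for the corollary and Appendix D for the theorem.

**Remark 4.7.** Two special cases need no variance feedback.

- Lemma E.1 gives $\sigma_k^2\le18$. Taking $q_k=18$ yields $\tilde O(d^{2/3}B_K^{1/3}K^{2/3})$. For $H=1$ this improves Hu et al. (2026) by a factor $d^{1/6}$.
- If every $M_k$ is deterministic, taking $q_k=0$ yields $\tilde O(\sqrt{dB_KK})$. The bounds of Wang et al. (2024) remain of order $K^{2/3}$ without noise.

## 5 Non-stationary RL with Unknown Variance

In a bandit, noise is visible in the rewards. In RL, a random transition is noise only if the states it can reach have different optimal values. The learner may not know whether they do, so $\sigma_k$ can be large while every observed reward is zero.

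### 5.1 Upper Bounds

We use two clocks. The first ignores the variance and gives up on the runs that contain too much of it. The second counts observable quantities, which control the variance once $\tau$ is of order $\kappa^2$.

**Theorem 5.1.** Algorithm 1 has the following guarantees, neither of which uses $\sigma_k$.

(a) If $B_K>0$, $q_k=0$ and $\tau=1+V_K/B_K$, then
$$\mathrm{Regret}(K)=O\big(wB_K+\kappa\sqrt\tau\,K/w+\sqrt{B_KV_K}\big).$$

(b) If $q_k=e_k^2+\rho_k$ and $\tau=(320\kappa)^2+V_Kw/K$, then
$$\mathrm{Regret}(K)=O\big(wB_K+\kappa\sqrt{V_KK/w}+\kappa^2K/w\big).$$

**Corollary 5.2.** Let $B_K\ge1$. Use (a) if $V_K\le d^2B_K$, and (b) otherwise. With $w$ chosen as in Appendix C, $\mathrm{Regret}(K)=\tilde O(K\wedge(\mathsf R+\mathsf P))$.

*Proof.* See Appendix C for both statements.

### 5.2 A Matching Lower Bound

**Theorem 5.3.** Let $d\ge5$, $K\ge4$, $B_K\ge1$, $0\le V_K\le K$, $H\ge20\log d$ and $D=1$. There are features for which every learner that does not observe the variances has
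$$\mathrm{Regret}(K)=\Omega\left(\frac{K\wedge(\mathsf R+\mathsf P)}{\log^4d}\right)$$
in some environment satisfying Assumption 3.1 and (2). In this environment both $Q^*$ and $V^*$ are linear, and the path $(\theta_k)$ is fixed in advance. Only the noise depends on the history.

*Proof.* See Appendix D.

The hard instance contains a noisy corridor that may end in a prize. To learn whether the prize exists, the learner must first learn to steer through the corridor, which takes up to about $d^2$ attempts. While there is no prize, all corridor states have value zero. The environment can then redraw the steering problem without spending drift, and keep it noisy without spending variance.

**Remark 5.4.** If $d^2B_K\le V_K\le\sqrt{B_KK/d}$, the minimax regret is $\tilde\Theta(\sqrt{dB_KK})$ with known variance and $\tilde\Theta(d\sqrt{B_KK})$ without it.

## 6 Conclusion and Future Work

We determined the variance-dependent minimax dynamic regret of RL with linear optimal advantages, with and without variance feedback. With feedback, arbitrary transitions and long horizons cost only logarithmic factors over a linear bandit. Without it, they can cost a factor $\sqrt d$.

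Three limitations remain.

- The tuning uses $B_K$ and $V_K$.
- We have not determined the unknown-variance rate for horizons below $\log d$, nor the best rates for subclasses such as tabular MDPs.
- Line 2 reduces to convex programs when $H=1$ and the arm sets are finite, but is non-convex in general. A general polynomial-time method is unlikely, since the stationary linear $Q^*/V^*$ problem admits none unless $\mathrm{NP}=\mathrm{RP}$ (Kane et al., 2022).

## Appendix A. Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Fix $t\in[K]$ and $\ell\in[L]$, and condition on a past after which a run starts at $t$. All processes below are stopped when that run ends.

If $\ell_k=\ell$, put $p_k=U_{k,\ell}\tilde x_k$ and write the clipping step as left multiplication by a matrix $C_k$ with $\|C_k\|\le1$. Otherwise put $p_k=0$ and $C_k=I$. In both cases $\|p_k\|\le1$, and $p_k$ is determined before the trajectory is drawn. By (4), the vector $y_k=U_{k,\ell}\tilde\theta_k$ satisfies
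$$y_{k+1}=C_k(y_k-\beta\epsilon_kp_k)+U_{k+1,\ell}(\tilde\theta_{k+1}-\tilde\theta_k).$$
Define $m_t=0$ and $m_{k+1}=C_k(m_k-\beta\epsilon_kp_k)$. Since $\|y_t\|\le1/4$ and $\|U_{k+1,\ell}\|\le2^\ell$, induction gives
$$\|y_k-m_k\|\le\tfrac14+2^\ell b_k.\tag{5}$$

We bound $m_k$ by the argument of Pinelis (1994). The function $f(m)=\cosh\|m\|$ is smooth, its Hessian is at most $f(m)I$, and $f(m+X)\le f(m)e^{\|X\|}$. For a mean-zero vector $X$, Taylor's formula with integral remainder therefore gives
$$\mathbb Ef(m+X)\le f(m)\big(1+\mathbb E[e^{\|X\|}-1-\|X\|]\big).$$
Apply this with $X=-\lambda\beta\epsilon_kp_k$, noting that $\lambda\beta=1/(8\sqrt\tau)\le1/8$. The matrix $C_k$ depends on the trajectory, but it can only decrease the norm. By Lemma E.1(c),
$$f(\lambda m_k)\exp\big(-C_0\Sigma_{k,\ell}/(64\tau)\big)$$
is a nonnegative supermartingale started at $1$.

By Ville's inequality it stays below $K^2L$, except with probability $1/(K^2L)$. On that event, since $\log(2K^2L)\le3\iota$,
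$$\|m_k\|\le\frac{3\iota}\lambda+\frac{C_0\Sigma_{k,\ell}}{64\lambda\tau}\le\frac18+\frac{\Sigma_{k,\ell}}{256\tau}.$$
Combine this with (5) and take a union bound over $t$ and $\ell$. ∎

**Proof of Lemma 4.2.** We always have $|e_k|\le2$. For $\ell=0$ the claim follows from $\rho_k=2$.

Let $\ell\ge1$ and $k\in I$. Put $U=U_{k,\ell}$ and $U'=U(I+\beta\tilde x_k\tilde z_k^\top)$. By (4) and $|\beta e_k|\le1/2$,
$$\log|\det U'|-\log|\det U|=\log(1+\beta e_k)\ge\beta e_k-\beta^2e_k^2.$$
The matrix $U'-U$ has rank at most one and norm at most $2\beta$, while $\|U\|\le2^\ell$. By Weyl's inequalities, only the top singular value of $U'$ can exceed $2^\ell$, and it is at most $2^\ell+2\beta$. Clipping thus lowers $\log|\det|$ by at most $2\beta\,2^{-\ell}=\beta\rho_k$.

Finally, $\log|\det U_\ell|$ starts at $-(d+1)\log(8D)$ and never exceeds $(d+1)\log2^L$. Its total increase is at most $(d+1)\iota$. Sum over $I$ and divide by $\beta$. ∎

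## Appendix B. Proof of Theorem 4.3

We first derive two inequalities that hold for every clock.

**Loss of optimism.** Define
$$\Delta_k=(v_k^*-v_k(x_k)+2\rho_k)^+,\qquad\mathcal D=\mathbb E\sum_k\Delta_k.$$
If $\|U_{k,\ell}\tilde\theta_k\|\le1$, then $(\ell,\theta_k)$ is feasible in line 2, so $\Delta_k\le2^{2-\ell}$. Level $0$ shows that $\Delta_k\le4$ always.

Call episode $k$ *covered* if $\|U_{k,\ell}\tilde\theta_k\|\le1$ for every $\ell\in[L]$ with $2^\ell b_k\le1/2$. In a covered episode, take the largest such $\ell$, or $\ell=0$ if there is none. Either $\ell=L$ or $2^{\ell+1}b_k>1/2$. Hence $\Delta_k\le16b_k+2/K$.

Runs have at most $w$ episodes, so $\sum_kb_k\le wB_K$. Therefore
$$\mathcal D\le16wB_K+2+4\,\mathbb E\,\#\{\text{uncovered episodes}\}.\tag{6}$$

**A self-bounding inequality.** Put $W_k=\mathbb E_ke_k-\rho_k+\Delta_k$ and $\mathcal W=\mathbb E\sum_kW_k$. Since $\mathbb E_ke_k=\mathrm{reg}_k+v_k(x_k)-v_k^*$, we have
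$$W_k\ge\mathrm{reg}_k+\rho_k,\qquad\text{so}\qquad\mathrm{Regret}(K)\le\mathcal W.$$
Next, $\mathbb E_ke_k^2\le2|\mathbb E_ke_k|+\mathrm{Var}_k(r_k)$ and $|\mathbb E_ke_k|\le W_k+\rho_k+\Delta_k$. With Lemma E.1(b), this gives
$$\mathbb E_ke_k^2+\rho_k\le2W_k+3\rho_k+8\,\mathrm{reg}_k+2\Delta_k+2\sigma_k^2\le10W_k+2\Delta_k+2\sigma_k^2.\tag{7}$$

Every run but the last has length $w$ or clock total at least $\tau$. The number of runs is thus $N\le2K/w+\sum_kq_k/\tau$. Summing Lemma 4.2 over levels and runs, and using (7),
$$\mathcal W-\mathcal D\le8\kappa\sqrt\tau\,\mathbb EN+\beta(10\mathcal W+2\mathcal D+2V_K).$$
Since $\beta\le1/20$ and $4\beta\le1/\sqrt\tau$, rearranging yields
$$\mathcal W\le3\mathcal D+\frac{32\kappa\sqrt\tau K}w+\frac{16\kappa\,\mathbb E\sum_kq_k+V_K}{\sqrt\tau}.\tag{8}$$

**The known-variance clock.** With $q_k\ge\sigma_k^2$, line 1 ensures $\Sigma_{k,\ell}<\tau$. On the event of Lemma 4.1, every episode is therefore covered, and (6) gives $\mathcal D\le16wB_K+6$. Insert this, $\sum_kq_k\le V_K$ and $\tau=1+V_Kw/K$ into (8). ∎

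**Proof of Corollary 4.5.** If $\mathsf R>K$, use $\mathrm{Regret}(K)\le2K$. Otherwise $w=\lceil\mathsf R/B_K\rceil$ and $B_K\le\mathsf R^2/K\le\mathsf R$. Then
$$wB_K\le2\mathsf R,\qquad d\sqrt{V_KK/w}\le d\sqrt{B_KV_KK/\mathsf R}\le\mathsf R,\qquad dK/w\le dB_KK/\mathsf R\le\mathsf R.\qquad∎$$

## Appendix C. Proof of Theorem 5.1

**Part (a).** On the event of Lemma 4.1, an uncovered episode belongs to a run of total variance greater than $32\tau$. There are at most $V_K/\tau\le B_K$ such runs, each of length at most $w$. By (6), $\mathcal D\le20wB_K+6$. Now apply (8), using $V_K/\sqrt\tau\le\sqrt{B_KV_K}$.

**Part (b).** We show that all episodes are covered with probability at least $1-2/K$.

Let $X_j=2e_j^2+8e_j$, so that $|X_j|\le12|e_j|\le24$. We have $e^{u-u^2}\le1+u$ for $|u|\le1/2$. With $u_j=-\mathbf 1\{\ell_j=\ell\}X_j/48$, the process $\exp\sum_j(u_j-u_j^2-\mathbb E_ju_j)$ is therefore a supermartingale.

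Apply Ville's inequality, with a union bound over levels and starting episodes. With probability at least $1-1/K$, every set $I=\{j:t(k)\le j<k,\ \ell_j=\ell\}$ with $\ell\in[L]$ satisfies
$$\sum_{j\in I}\mathbb E_jX_j\le\sum_{j\in I}\Big(X_j+\frac{X_j^2}{48}\Big)+48\log(K^2L)\le8\sum_{j\in I}e_j+5\sum_{j\in I}e_j^2+\tau.\tag{9}$$

Work on this event and that of Lemma 4.1. Fix a run and a level $\ell\ge1$. We prove by induction along the run that $2^\ell b_k\le1/2$ implies $\|U_{k,\ell}\tilde\theta_k\|\le1$.

Suppose $2^\ell b_k\le1/2$ and let $j\in I$. Since $b_j\le b_k$, the induction hypothesis makes $(\ell,\theta_j)$ feasible in episode $j$. The algorithm chose the same level, so $v_j(x_j)\ge v_j^*$ and $\mathrm{reg}_j\le\mathbb E_je_j$. By Lemma E.1(b),
$$\sigma_j^2\le2\mathrm{Var}_j(r_j)+8\,\mathrm{reg}_j\le\mathbb E_jX_j.$$
Line 1 ensures $\sum_{j\in I}(e_j^2+\rho_j)<\tau$. Lemma 4.2 then gives $\sum_{j\in I}e_j\le\tau+8\kappa\sqrt\tau\le2\tau$. By (9), $\Sigma_{k,\ell}\le22\tau$, and Lemma 4.1 completes the induction.

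Hence $\mathcal D\le16wB_K+10$. By (7), $\mathbb E\sum_kq_k\le10\mathcal W+2\mathcal D+2V_K$. Since $16\kappa/\sqrt\tau\le1/20$, inequality (8) gives
$$\mathcal W\le\tfrac12\mathcal W+4\mathcal D+32\kappa\sqrt\tau K/w+33\kappa V_K/\sqrt\tau.$$
Rearrange and substitute the value of $\tau$. ∎

**Proof of Corollary 5.2.** In case (a), let $X=(d\sqrt\tau B_KK)^{1/2}$. In case (b), let $X=d^{2/3}(B_KV_KK)^{1/3}+d\sqrt{B_KK}$. In the respective ranges of $V_K$, we have $X\le\mathsf R+\mathsf P$.

Take $w=K\wedge\lceil X/B_K\rceil$. We may assume $X\le K$. Then $B_K\le X^2/K\le X$, so $wB_K\le2X$.

In case (a), $d\sqrt\tau K/w\le X$ and $\sqrt{B_KV_K}\le B_K\sqrt\tau\le X^2/K\le X$. In case (b), $d\sqrt{V_KK/w}\le X$ and $d^2K/w\le X$. ∎

## Appendix D. Proofs of Theorems 4.6 and 5.3

It suffices to bound the regret against a random environment. Unused steps and coordinates are padded with zeros.

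### D.1 The Cost of Monitoring

A *gadget with cost $n\ge1$ and gap $\alpha$* consists of a *dead* and a *live* environment, both depending on a hidden random variable $u$. One first action is *safe*. An episode with any other first action is an *entry*. We require three properties.

1. The dead parameter does not depend on $u$, and dead episodes have zero variance. The live parameter is constant given $u$, and lies within distance $1/2$ of the dead one.
2. The first-step gap $V_1^*-Q_1^*$ is at least $\alpha$ for an entry when dead, and for the safe action when live.
3. Given a fresh $u$, the two environments can be coupled, for any learner, so that with probability at least $3/4$ all observations before entry $n+1$ agree.

**Lemma D.1.** Given such a gadget, there is a random environment with variation at most $B_K$ and at most $B_K$ live periods, against which every learner has regret $\Omega(\alpha(K\wedge\sqrt{nB_KK}))$.

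*Proof.* Use $b=\lfloor B_K\wedge K/4\rfloor\ge1$ blocks of length $T=\lfloor K/b\rfloor\ge4$. Put
$$n'=n\wedge\lfloor T/4\rfloor,\qquad N=2\lfloor\sqrt{T/(4n')}\rfloor\ge2.$$
Each block has room for $N$ slots of length $n'N$. Draw a fresh $u$ for each slot, and make one uniformly random slot per block live. All other episodes are dead. Each block uses variation at most $1$.

Condition on the past before a block. Let $p_j$ be the probability of more than $n'$ entries in slot $j$ when the whole block is dead. By Lemma E.1(a), the regret is at least the expected sum of first-step gaps.

Suppose slot $j$ is live. The earlier slots cost at least $\alpha n'\sum_{i<j}p_i$. By property 3, with probability at least $3/4-p_j$, slot $j$ contains at most $n'$ entries. It therefore costs at least $\alpha(3/4-p_j)^+n'N/2$.

Now average over $j$. If $\sum_{i\le N/2}p_i\ge N/4$, the first cost gives at least $\alpha n'N/8$. Otherwise the second gives at least $\alpha n'N/16$. The total regret is thus $\Omega(\alpha b\sqrt{n'T})$. The claim follows from $bT\ge K/2$, $n'\ge n\wedge T/8$ and $b\ge(B_K\wedge K/4)/2$. ∎

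### D.2 Proof of Theorem 4.6

Take $H=1$. It suffices to obtain each term of $\mathsf R$ separately.

**The term $\sqrt{dB_KK}$.** The arms are the basis vectors $\mathbf e_1,\dots,\mathbf e_d$, with $\mathbf e_1$ safe and no noise. The dead parameter is $\mathbf e_1/6$. The live parameter is $\mathbf e_1/6+\mathbf e_u/3$, with $u$ uniform on $\{2,\dots,d\}$.

The observations agree until arm $u$ is pulled. This is a gadget with $n=\lfloor(d-1)/4\rfloor$ and $\alpha=1/6$. Lemma D.1 gives $\Omega(K\wedge\sqrt{dB_KK})$.

**The term $d^{2/3}(B_KV_KK)^{1/3}$.** Let $\sigma=\sqrt{V_K/K}$ and $n_0=(d\sigma K/B_K)^{2/3}$. The term equals $B_Kn_0=Kd\sigma/\sqrt{n_0}$. If $n_0<1$, it is below $B_K$ and the previous bound suffices. Otherwise set
$$n=\lceil n_0\rceil,\qquad\gamma=\min\Big\{\frac12,\ \frac{d\sigma}{32\sqrt n},\ \frac{B_Kn}{2K}\Big\}.$$

The arm set is $\mathcal C_d=\{\pm d^{-1/2}\}^d$. The parameter is $\gamma u$, with $u$ redrawn uniformly from $\mathcal C_d$ every $n$ episodes. The noise has the density $f_{\sigma/2}$ of Lemma E.2. Rewards lie in $[-1,1]$ and both budgets hold. The variance is constant, so revealing it gives no information.

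By Lemma E.2, the posterior mean of the current $u$ always satisfies $\mathbb E\|\hat u\|\le1/2$. Each episode thus has expected regret at least $\gamma/2$, and $K\gamma=\Omega(K\wedge B_Kn_0)$. ∎

### D.3 Proof of Theorem 5.3

By Theorem 4.6, only the term $\mathsf P$ remains. We may assume that $V_K\ge B_K$ and that $d$ exceeds a large absolute constant, since otherwise $\mathsf P=O(\sqrt{dB_KK})$. Set
$$H=\lceil20\log d\rceil,\qquad m=\Big\lfloor\frac{d-2}{H-2}\Big\rfloor,\qquad\nu=\frac{V_K}{B_K}\ge1,$$
$$n=\Big\lfloor\min\Big\{\frac{m^2}{(256H)^2},\ \frac m{256}\sqrt{\frac\nu{2H}}\Big\}\Big\rfloor\ge1,\qquad s=\frac{256\sqrt n}m.$$
These choices give
$$s\le1/H,\qquad nHs^2\le\nu/2,\qquad n(7/8)^{H-2}\le1/32.\tag{10}$$

**The MDP.** Let $u_2,\dots,u_{H-1}$ be independent and uniform on $\mathcal C_m$. Let $\chi=0$ when dead and $\chi=1$ when live. At step $h\ge2$, the state is a number $y_h\in[0,\frac13(1+1/H)^{h-2}]\subset[0,1]$.

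- At step 1, the safe action pays $1/6$ and leads to $y_2=0$. Entering pays $0$ and leads to $y_2=1/3$.
- At steps $2\le h<H$, the learner chooses $a\in\mathcal C_m$, receives no reward, and moves to
$$y_{h+1}=y_h\Big(\frac{3+\langle a,u_h\rangle}4+\eta\Big),$$
where $\eta$ is a fresh draw from $f_s$.
- At step $H$ there is one action, which pays a Bernoulli$(\chi y_H)$ reward.

Backward induction gives $V_h^*(y)=\chi y$ for $h\ge2$. It also gives
$$Q_1^*(\text{safe})=\tfrac16,\qquad Q_1^*(\text{enter})=\tfrac\chi3,\qquad Q_h^*(y,a)-V_h^*(y)=\tfrac y4\big(\langle a,\chi u_h\rangle-\chi\big)\quad(2\le h<H).$$
So $Q^*$ and $V^*$ are linear in $\theta=(1,\chi,\chi u_2,\dots,\chi u_{H-1})$. This vector has dimension at most $d$, with $\|\theta\|\le\sqrt H$ and $\|z_k\|\le H$.

To normalize, divide the features by $H$ and the rewards by $H^2$. Then $\|z_k\|\le1$. Both the parameter and its change between dead and live have norm at most $H^{-1/2}\le1/2$. Properties 1 and 2 hold with $\alpha=1/(6H^2)$. Below, variances refer to the unnormalized rewards.

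**The variance budget.** Dead episodes and safe episodes have $\sigma_k=0$. A live entry has
$$\sigma_k^2\le Hs^2+\mathbb E_k[y_H(1-y_H)]\le1.\tag{11}$$
Once the accumulated variance of a live period exceeds $\nu$, the environment removes all noise for the rest of that period: it sets $\eta=0$ and pays $y_H$ exactly. This leaves $\theta$ unchanged.

Each live period thus has variance at most $\nu+1\le2\nu$, and at most $\nu$ after normalization. With at most $B_K$ live periods, (2) holds.

**Property 3.** Consider the first $n$ entries in the dead environment, adding arbitrary ones if the learner makes fewer. Safe episodes carry no information about $u$. Each entry gives one noisy measurement $y_{h+1}/y_h$ of each $u_h$. The likelihood factorizes over $h$, so the $u_h$ remain independent under the posterior.

Let $\hat u_h^{(i)}$ be the posterior mean after $i$ entries, and put
$$S_i=\frac1{H-2}\sum_{h=2}^{H-1}\|\hat u_h^{(i)}\|.$$
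This is a nonnegative submartingale. Apply Lemma E.2 to $u_h$ with $\gamma=1/4$, treating the other steps' vectors and noises as independent side information. It gives $\mathbb E\|\hat u_h^{(n)}\|^2\le1/256$, so $\mathbb ES_n\le1/16$. By Doob's inequality,
$$\Pr\big(\max_{i\le n}S_i>1/2\big)\le1/8.$$

Let $Y_i$ be the final state $y_H$ of entry $i$. Within an entry, the steps before $h$ do not change the posterior of $u_h$. Conditioning step by step and then using the AM–GM inequality,
$$\mathbb E[Y_i\mid\text{learner's information before entry }i]\le\prod_h\frac{3+\|\hat u_h^{(i-1)}\|}4\le\Big(\frac{3+S_{i-1}}4\Big)^{H-2}.$$
Let $\bar Y_i$ be the conditional mean of $Y_i$ given $u$ as well, and let $A_i=\{S_{i-1}\le1/2\}$. By (10),
$$\mathbb E\sum_{i\le n}\mathbf 1_{A_i}\bar Y_i=\mathbb E\sum_{i\le n}\mathbf 1_{A_i}Y_i\le1/32.$$

Couple the live environment to the dead one by using the same $u$, transition noises and learner randomness. Draw the live prizes as Bernoulli$(Y_i)$ variables. Except with probability $\frac18+\frac1{32}+\frac1{16}<\frac14$, the following all hold:

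- every $A_i$ occurs;
- all $n$ prizes are zero;
- $\sum_i\bar Y_i\le1/2$, by Markov's inequality.

On this event, (10) and (11) bound the accumulated variance by $\nu/2+1/2\le\nu$. The noise is therefore not removed before entry $n+1$, and the observations agree. This proves property 3.

Finally, $n=\Omega(H^{-4}\min\{d^2,d\sqrt\nu\})$, so $\sqrt{nB_KK}=\Omega(\mathsf P/H^2)$. Lemma D.1 gives regret $\Omega((K\wedge\mathsf P)/H^4)$. ∎

## Appendix E. Technical Lemmas

**Lemma E.1.** Fix an episode $k$. Let $g_h=V^*_{k,h}(s_{k,h})-Q^*_{k,h}(s_{k,h},a_{k,h})\in[0,2]$ and $G=\sum_hg_h$.

(a) $\epsilon_k=r_k-v_k^*+G$, $\ \mathbb E_kG=\mathrm{reg}_k$, and $\mathbb E_kG^2\le4\,\mathrm{reg}_k$.

(b) $\sigma_k^2\le2\mathrm{Var}_k(r_k)+8\,\mathrm{reg}_k$ and $\mathrm{Var}_k(r_k)\le2\sigma_k^2+8\,\mathrm{reg}_k$.

(c) For an absolute constant $C_0$ and all $\mu\in[0,1/8]$,
$$\mathbb E_k[e^{\mu|\epsilon_k|}-1-\mu|\epsilon_k|]\le C_0\mu^2\sigma_k^2.$$

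*Proof.* The first identity in (a) is a telescoping sum, and the second follows from $\mathbb E_k\epsilon_k=0$.

We next use the classical moment argument of Khas'minskii. Let $G_h=\sum_{i\ge h}g_i$, and let $\mathcal H_h$ be the history through $(s_{k,h},a_{k,h})$. Telescoping from step $h$ gives
$$\mathbb E_k[G_h\mid\mathcal H_h]=V^*_{k,h}(s_{k,h})-\mathbb E_k\Big[\sum_{i\ge h}r_{k,i}\,\Big|\,\mathcal H_h\Big]\le2.$$
For integers $p\ge1$, we have $G_h^p\le p\sum_{i\ge h}g_iG_i^{p-1}$, and $g_i$ is $\mathcal H_i$-measurable. The case $p=2$ completes (a). Part (b) follows from (a) and $\mathrm{Var}(X+Y)\le2\mathrm{Var}X+2\mathrm{Var}Y$.

Induction on $p$ gives $\mathbb E_k[G_h^p\mid\mathcal H_h]\le p!\,2^p$. Hence $\mathbb E_k[e^{G_h/4}\mid\mathcal H_h]\le2$.

For (c), use $e^x-1-x\le x^2e^x/2$ for $x\ge0$, together with $|\epsilon_k|\le2+G$. The event $\{G<3\}$ contributes at most $\mu^2\sigma_k^2$.

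On $\{G\ge3\}$ we have $\epsilon_k\ge1$, so this event has conditional probability at most $\sigma_k^2$. Stop at the first $h$ with $g_1+\dots+g_h\ge3$. That partial sum is at most $5$, so the exponential moment bound gives
$$\mathbb E_k[e^{G/4}\mathbf 1\{G\ge3\}]\le2e^{5/4}\sigma_k^2.$$
Since $(2+G)^2e^{(2+G)/8}=O(e^{G/4})$, this event contributes $O(\mu^2\sigma_k^2)$. ∎

**Lemma E.2.** Let $f_s(x)=s^{-1}\cos^2(\pi x/(2s))$ on $[-s,s]$, and let $u$ be uniform on $\mathcal C_m=\{\pm m^{-1/2}\}^m$. A learner with side information independent of $u$ makes at most $n$ adaptive queries $a\in\mathcal C_m$. Each returns $\gamma\langle a,u\rangle+\eta$ with a fresh $\eta\sim f_s$. Then the posterior mean satisfies
$$\mathbb E\|\hat u\|^2\le4\gamma\sqrt n/(ms).$$

*Proof.* We use Assouad's method. Extended by zero, $\sqrt{f_s}$ is absolutely continuous, with $\int((\sqrt{f_s})')^2=\pi^2/(4s^2)$. Two translates of $f_s$ at distance $t$ therefore have Hellinger affinity at least $1-\pi^2t^2/(8s^2)$.

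Flipping one coordinate of $u$ shifts every answer by $t=2\gamma/m$ in absolute value. Integrating one query at a time, the two transcript laws have affinity at least $1-n\pi^2t^2/(8s^2)$. Their total variation distance is thus at most $\pi\gamma\sqrt n/(ms)$.

By convexity, the same bound holds for the two laws conditioned on the sign of $u_i$. That distance equals $\mathbb E|\sqrt m\,\hat u_i|$, which is at least $m\,\mathbb E\hat u_i^2$. Sum over $i$. Withholding the side information can only decrease $\mathbb E\|\hat u\|^2$, by Jensen's inequality. ∎
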